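# Homotopy Groups of Spheres as Natural Operations, without Higher Inductive Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunerie's theorem $\pi_4(\mathbb S^3)\cong\mathbb Z/2\mathbb Z$, formalised by Ljungström and Mörtberg, rests on two additions to Martin-Löf type theory: univalence and higher inductive types. We remove the second, for this group and for every other homotopy group of spheres. Since spheres are then unavailable, we regard an element of $\pi_k(\mathbb S^n)$ as a natural operation $\Omega^nX\to\Omega^kX$ on pointed $k$-types. Fix $1\le n\le k\le m$. We show that type theory with a hierarchy of univalent universes, with no truncations and no resizing, proves the following: the operations defined on $\mathcal U_{m+k}$, taken up to agreement on $\mathcal U_m$, form the classical group $\pi_k(S^n)$. If propositional truncation is added, the change of universe is unnecessary. The bound $m\ge k$ is optimal whenever the group is non-zero. The proof is metatheoretic and takes the classical group as input.

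## 1. Introduction

The homotopy groups of spheres describe the ways in which loops of one dimension give rise to loops of another. Each element of $\pi_k(S^n)$ turns $n$-dimensional loops in a space into $k$-dimensional ones by composition, and every natural operation of this kind arises from exactly one element. Homotopy Type Theory (HoTT) [Uni13] studies these groups with two tools. Higher inductive types (HITs) supply the spheres and their truncations, and the univalence axiom makes it possible to tell loops apart.

The best known result of this approach is Brunerie's theorem that $\pi_4(\mathbb S^3)\cong\mathbb Z/2\mathbb Z$ [Bru16]. Ljungström and Mörtberg [LM23] formalised it and greatly shortened its proof. Jack and Ljungström [JL25] then showed that $\pi_5(\mathbb S^3)$ has order at most two. Barton and Campion proved constructively that all homotopy groups of spheres are finitely presented (see [BLMM26]), so that each of them can in principle be found by normalisation. Most recently, Kryazhev [Kry26] computed the $2$-primary stable stems through degree $13$. All of these arguments use HITs throughout.

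Much less is known from univalence alone. Kraus and Sattler [KS15] found non-trivial loops of every dimension in a hierarchy of univalent universes. Bezem, Buchholtz, Grayson and Shulman constructed the circle from univalence and propositional truncation, but added:

> *The reader may wonder whether our result can be generalized to higher spheres. The answer is no.* [BBGS21, Section 2.3]

The reason is that there is a model in which the $i$th universe contains only $i$-types, and this model has no $2$-sphere.

In this paper, we show that the homotopy groups survive the loss of the spheres. Natural operations $\Omega^nX\to\Omega^kX$ on pointed $k$-types can be defined with no HITs, and when HITs are present they form the usual group $\pi_k(\mathbb S^n)$. For each fixed $1\le n\le k\le m$, univalence alone proves that the operations on $\mathcal U_{m+k}$, up to agreement on $\mathcal U_m$, form the classical group $\pi_k(S^n)$ (Theorem 5.5). Not even propositional truncation is used. The case $(n,k)=(3,4)$ gives back the theorem of [Bru16, LM23] as soon as HITs are added. Our result therefore weakens its hypotheses and extends it to all $n$ and $k$.

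With propositional truncation, the operations on $\mathcal U_m$ themselves form this group (Theorem 6.2). In both settings, $\mathcal U_k$ is the first universe in which a non-zero operation can be detected (Theorem 6.3).

The idea is to embed the syntax of the weak theory in an $\infty$-topos. There we may use HITs freely, provided that the final statement only mentions types from the weak theory. Presheaves on syntax are used in a similar way in two-level type theory [ACKS23]. Two problems must then be solved. First, the integers of the topos differ from those of the syntax, which forces us to modify the sphere. Second, we cannot evaluate an operation on this modified sphere, since it lies outside the syntax. We instead factor each map out of it through a type built from universes.

**Outline.** Section 2 defines the theories and the groups of operations, and Section 3 describes the topos. We solve the first problem in Section 4 and the second in Section 5, which ends with the main theorem. Section 6 treats propositional truncation and optimality, and Section 7 concludes.

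**Formalisation.** The results have not been machine-checked. They assert that certain derivations exist, one for each choice of numerals, and they do not determine any classically unknown group. Our metatheory is classical set theory with enough inaccessible cardinals, as in [KL21, Shu19].

## 2. Univalent type theory and natural operations

Let $\mathsf T$ be intensional Martin-Löf type theory with $\Pi$-types (with $\eta$), $\Sigma$-types, identity types, $\mathbf 0$, $\mathbf 1$, binary sums and $\mathbb N$. It has a cumulative hierarchy $\mathcal U_0:\mathcal U_1:\cdots$ of universes closed under these. Its axioms are function extensionality and univalence.

Let $\mathsf T^+$ be $\mathsf T$ with propositional truncation. That is, each $A:\mathcal U_i$ has a map to a proposition $[A]:\mathcal U_i$ through which every map from $A$ to a proposition, in any universe, factors. No computation rule is assumed. These axioms follow from propositional resizing, and also from excluded middle.

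We use the notation of [Uni13]. Universe indices, dimensions and truncation levels are always numerals of the metatheory.

Fix $1\le n\le k$. The classical groups $G_j=\pi_j(S^n)$ are finitely generated abelian [Ser51], and we fix for each a decomposition $\mathbb Z^d\times H$ with $H$ finite. This expression also defines a group in $\mathcal U_0$, which we again call $G_j$. We write $G=G_k$.

**Definition 2.1** (Natural operations). The type $\mathrm{Op}_m=\mathrm{Op}_m(n,k)$ consists of families of functions
$$\theta_X:\Omega^nX\to\Omega^kX,$$
indexed by the pointed $k$-types $X:\mathcal U_m$, such that $\Omega^kf\,(\theta_X\,s)=\theta_Y(\Omega^nf\,s)$ for all $f:X\to_\star Y$ and $s:\Omega^nX$.

Each $\Omega^kX$ is a set, so naturality is a proposition and $\mathrm{Op}_m$ is a group under pointwise composition of loops. For $i\le m$ we write $\theta|_i:\mathrm{Op}_i$ for the restriction of $\theta$. The definition is modelled on the encodings of Awodey, Frey and Speight [AFS18], but we do not have their impredicative universe.

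**Proposition 2.2** (Yoneda). *Let $S:\mathcal U_m$ be a pointed $k$-type and $\iota:\Omega^nS$. Suppose that*
$$(S\to_\star X)\to\Omega^nX,\qquad f\mapsto\Omega^nf\,\iota \tag{1}$$
*is an equivalence for all pointed $k$-types $X:\mathcal U_m$. Then $\theta\mapsto\theta_S\,\iota$ is an isomorphism $\mathrm{Op}_m\cong\Omega^kS$.*

*Proof.* Write $\bar s:S\to_\star X$ for the map corresponding to $s:\Omega^nX$. Each $a:\Omega^kS$ gives an operation $s\mapsto\Omega^k\bar s\,a$, which is natural because $\overline{\Omega^nf\,s}=f\circ\bar s$. Its value at $\iota$ is $a$, because $\bar\iota=\mathrm{id}$. Conversely, naturality along $\bar s$ gives $\theta_X\,s=\Omega^k\bar s\,(\theta_S\,\iota)$ for every $\theta$. ∎

With HITs we may take $S=\|\mathbb S^n\|_k$. Then every $\mathrm{Op}_m$ is isomorphic to $\pi_k(\mathbb S^n)$, and the restriction maps are isomorphisms.

## 3. An ambient homotopy type theory

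Everything in Sections 3–5 applies to $\mathsf T^+$ as well as to $\mathsf T$.

### 3.1. Sheaves on the syntax

The contexts of $\mathsf T$ form a fibration category [AKL15]. Its localisation at the equivalences is a locally cartesian closed $\infty$-category $\mathcal C$ [Kap17, Theorem 1.12]. Substitution, $\Sigma$-types, identity types and $\Pi$-types become pullbacks, composites, diagonals and dependent products. The weak equivalences already have homotopy inverses, so homotopy classes of maps in $\mathcal C$ are definable functions modulo provable equality.

The theory $\mathsf T$ proves the universal properties of $\mathbf 0$ and of sums, and that sums are disjoint. Hence $\mathcal C$ has finite coproducts which are disjoint and stable under pullback.

Let $\mathcal E$ be the $\infty$-category of presheaves of spaces on $\mathcal C$ which take finite coproducts to products. We use the following standard facts [BH21, Section 2.1], [Lur09, Proposition 5.5.8.10].

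- $\mathcal E$ is an $\infty$-topos, namely that of sheaves for the topology of finite coproduct decompositions.
- The Yoneda embedding $\mathbf y:\mathcal C\to\mathcal E$ is fully faithful and preserves finite limits and finite coproducts.
- Geometric realisations in $\mathcal E$ are computed objectwise. In particular, a map is an effective epimorphism exactly when it is objectwise surjective on components.

The functor $\mathbf y$ also preserves dependent products, since their universal property can be tested on representables.

We reason in $\mathcal E$ using HoTT with HITs [Shu19], and call this the *ambient* theory. The ambient universes only need to be closed under our constructions up to equivalence. From now on, spheres, joins, Eilenberg–MacLane spaces and the truncations $\|-\|_j$ are the ambient ones.

We pass between the two theories as follows. Suppose that a closed type $A$ of $\mathsf T$ is built from certain types, families and functions using $\Sigma$, $\Pi$ and identity types. Since $\mathbf y$ preserves finite limits and dependent products, the same construction on their images gives $\mathbf yA$. This covers the terms we use inside such types: application, projections, composition of paths and the maps $\Omega^jf$. Each is determined up to homotopy by the same universal properties. As $\mathbf y$ is fully faithful, $A$ has a closed term if and only if $\mathbf yA$ has a global point. Likewise, closed ambient maps $\mathbf yA\to\mathbf yB$, and equations between them, come from $\mathsf T$. We call this *transfer*.

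### 3.2. Small types

Put $V_i=\mathbf y\,\mathcal U_i$. The image of the universal family over $\mathcal U_i$ is classified by a map from $V_i$ to an ambient universe. By transfer of univalence, this map is an embedding.

**Definition 3.1** (Small types). An ambient type is *$i$-small* if it lies in the image of this embedding. We write $V_i^{\le j}$ for the type of $i$-small $j$-types. A statement about *small* types is asserted for each $i$.

Being $i$-small is a proposition. Transfer gives the following facts, which we use without comment.

- The $i$-small types are closed under $\Sigma$, $\Pi$ and identity types, and they are $(i+1)$-small.
- The type $V_i^{\le j}$ is an $(i+1)$-small $(j+1)$-type.
- The group $\mathbf y\,\mathrm{Op}_m$ is the ambient group of natural operations on pointed $m$-small $k$-types.

Truncations of small types need not be small. On the other hand, small types satisfy choice.

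**Lemma 3.2** (Small choice). *If $A$ is small and $P$ is any family over $A$, then*
$$\Big(\prod_{a:A}\|P\,a\|_{-1}\Big)\to\Big\|\prod_{a:A}P\,a\Big\|_{-1}.$$

*Proof.* We argue externally, over an arbitrary context $\Gamma\in\mathcal E$. Let $f:A\to\Gamma$ be a pullback of the universal family over $V_i$, and let $P\to A$ be an effective epimorphism. We must show that $f_*P\to\Gamma$ is one too.

Take a map $\mathbf yC\to\Gamma$. Its composite with $\Gamma\to V_i$ comes from $\mathcal C$, so $A\times_\Gamma\mathbf yC$ is representable. Its projection to $A$ therefore lifts to $P$. By adjunction, $\mathbf yC\to\Gamma$ lifts to $f_*P$. ∎

## 4. Completing the sphere

Let $\Delta$ be the constant sheaf functor from spaces to $\mathcal E$. It preserves colimits and finite limits, and hence spheres, truncations and Eilenberg–MacLane spaces.

There are two groups of integers in $\mathcal E$. The ambient integers $\mathbb Z$ form a constant sheaf, which need not be small. The image of the integers of $\mathsf T$ under $\mathbf y$ is a $0$-small group $Z$. The element $1:Z$ gives a homomorphism $\mathbb Z\to Z$. Since $\mathbf y$ and $\Delta$ agree on finite groups, we obtain homomorphisms
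$$\Delta G_j=\mathbb Z^d\times H\longrightarrow Z^d\times H=\mathbf yG_j. \tag{2}$$
Our goal in this section is to change the homotopy groups of $\|\mathbb S^n\|_k$ along (2) without changing its maps into small types.

### 4.1. Null types and negligible maps

Let $W$ be the HIT with a point for each $z:Z$ and a path from each $z$ to $z+1$. Thus
$$(W\to Y)\simeq\sum_{f:Z\to Y}\ \prod_{z:Z}\ f\,z=f(z+1). \tag{3}$$

**Definition 4.1.** A type $Y$ is *null* if the constant map $Y\to(W\to Y)$ is an equivalence. A type $N$ is *negligible* if $Y\to(N\to Y)$ is an equivalence for every null $Y$. A map is negligible if its fibres are.

These are the modal and the connected types for nullification at $W$ [RSS20]. We only need three of their elementary properties.

**Lemma 4.2.**

1. *If $f:A\to B$ is negligible and $Y$ is null, then $(B\to Y)\to(A\to Y)$ is an equivalence.*
2. *Negligible maps are closed under pullback, composition and finite products.*
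3. *A pointed connected type with negligible loop space is negligible.*

*Proof.* For the first claim, write $(A\to Y)\simeq\prod_{b:B}(\mathrm{fib}_f\,b\to Y)$. It follows that negligible types are closed under $\Sigma$, which gives closure under composition. Pullback does not change fibres, and a product of maps is a composite of pullbacks. For the last claim, apply the first to the inclusion of the basepoint, whose fibres are merely equivalent to the loop space. ∎

**Lemma 4.3.** *Small types are null. So is $K(\mathbf yG_j,l)$ for every $l\ge0$.*

*Proof.* By (3) and transfer, we may prove the first claim in $\mathsf T$. Given $f$ and paths $p_z:f\,z=f(z+1)$, recursion on the positive and negative integers gives paths $h_z:f\,0=f\,z$ with $h_z\cdot p_z=h_{z+1}$. These identify $(f,p)$ with the constant pair at $f\,0$. Hence evaluation at $0$ is inverse to the constant map.

For the second claim, put $M=\mathbf yG_j$ and $K=K(M,l)$, and induct on $l$. The case $l=0$ holds because $M$ is small. Let $l\ge1$. The constant map $K\to(W\to K)$ induces an equivalence on loop spaces by induction. Since $K$ is connected, it is an embedding.

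To see that it is surjective, take $(f,p)$ as in (3). Each $f\,z$ is merely equal to $\star$, so by Lemma 3.2 we may assume that $f$ is constant at $\star$. Then $p:Z\to\Omega K$.

If $l\ge2$, then $\Omega K$ is connected, and by Lemma 3.2 we may also assume that $p$ is constantly $\mathrm{refl}$. If $l=1$, then $p:Z\to M$. Recursion in $\mathsf T$ and transfer give $h:Z\to M$ with $h_z+p_z=h_{z+1}$. This is a path from the constant pair to $(f,p)$. ∎

**Lemma 4.4.** *For $l\ge1$, the map $\lambda:K(\Delta G_j,l)\to K(\mathbf yG_j,l)$ induced by (2) is negligible.*

*Proof.* By closure under products, it suffices to treat $K(\mathbb Z,l)\to K(Z,l)$. The codomain is connected, so we need only consider the fibre $N_l$ over the basepoint.

The type $N_1$ is the total space of a family over $\mathbb S^1=K(\mathbb Z,1)$ with fibre $Z$ and monodromy $z\mapsto z+1$. By the flattening lemma [Uni13, Section 6.12], it is $W$, which is negligible. The type $N_{l+1}$ is connected, since $K(\mathbb Z,l+1)$ is connected and $K(Z,l+1)$ is simply connected. Moreover $\Omega N_{l+1}\simeq N_l$. The result follows by induction from Lemma 4.2. ∎

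### 4.2. The Postnikov tower

We now modify the sphere one Postnikov stage at a time, as in the classical constructions of localisations and completions [Sul74].

**Proposition 4.5** (The completed sphere). *There is a closed ambient pointed connected $k$-type $\widehat S$, with a loop $\iota:\Omega^n\widehat S$, such that:*

1. *$\pi_j(\widehat S)\cong\mathbf yG_j$ for $1\le j\le k$, and in particular $\Omega^k\widehat S\cong\mathbf yG$;*
2. *for every pointed small $k$-type $X$, evaluation at $\iota$ is an equivalence $(\widehat S\to_\star X)\simeq\Omega^nX$.*

*Proof.* The classical sphere is a simple space, so its Postnikov tower consists of principal fibrations [Hat02, Theorem 4.69]. Put $P_j=\|\mathbb S^n\|_j$. Applying $\Delta$ to this tower gives $P_0\simeq\mathbf 1$ and pointed maps
$$\kappa:P_{j-1}\to_\star K(\Delta G_j,j+1)\qquad\text{with}\qquad P_j\simeq\sum_{x:P_{j-1}}(\kappa\,x=\star).$$
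We construct pointed negligible maps $u_j:P_j\to\widehat P_j$, where $\widehat P_j$ is a connected $j$-type with homotopy groups $\mathbf yG_1,\dots,\mathbf yG_j$. We start with $\widehat P_0=\mathbf 1$.

Suppose that $u_{j-1}$ is given. By Lemmas 4.2 and 4.3, there is a map
$$\widehat\kappa:\widehat P_{j-1}\to K(\mathbf yG_j,j+1)\qquad\text{with}\qquad\widehat\kappa\circ u_{j-1}=\lambda\circ\kappa.$$
We point $\widehat\kappa$ so that this is an equality of pointed maps, and let $\widehat P_j$ be its fibre. This is a $j$-type. By the long exact sequence, it is connected and has the required homotopy groups. Define $u_j$ as the composite
$$\sum_{x:P_{j-1}}(\kappa\,x=\star)\longrightarrow\sum_{x:P_{j-1}}(\lambda(\kappa\,x)=\star)\longrightarrow\sum_{x:\widehat P_{j-1}}(\widehat\kappa\,x=\star).$$
Over each $x$, the first map is merely equivalent to $\Omega\lambda$, because $\kappa\,x$ is merely equal to $\star$. It is therefore negligible by Lemma 4.4 with $l=j$. The second map is a pullback of $u_{j-1}$. Hence $u_j$ is negligible.

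Set $\widehat S=\widehat P_k$, and let $\iota$ be the image of the generating loop of $\mathbb S^n$. A pointed small $k$-type $X$ is null, so
$$(\widehat S\to_\star X)\simeq(P_k\to_\star X)\simeq(\mathbb S^n\to_\star X)\simeq\Omega^nX.\qquad∎$$

## 5. The proof from univalence alone

If $\widehat S$ were small, Proposition 2.2 would finish the proof. We only know that its homotopy groups are small. We now show that this is enough.

### 5.1. Tame types

**Definition 5.1.** For $j\ge0$, a $j$-type $F$ is *tame* if $\|F\|_0$ is $0$-small and $\pi_l(F,x)$ is $0$-small for all $x:F$ and $1\le l\le j$.

A tame $0$-type is just a $0$-small set. The $k$-type $\widehat S$ is tame, since it is connected and smallness is a proposition.

**Lemma 5.2.** *Let $F$ be a tame $(j+1)$-type. Its identity types are tame $j$-types, and there merely exists a surjection $c:I\to F$ with $I$ a $0$-small type.*

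*Proof.* Let $x,x':F$. The proposition $P=\|x=x'\|_{-1}$ is equivalent to an identity type of $\|F\|_0$, so it is $0$-small. Assuming $P$, the set $\|x=x'\|_0$ is merely equivalent to $\pi_1(F,x)$, and hence is $0$-small. Thus
$$\|x=x'\|_0\simeq\sum_{w:P}\|x=x'\|_0$$
is $0$-small. The higher homotopy groups of $x=x'$ are homotopy groups of $F$.

For the last claim, take $I=\|F\|_0$. By Lemma 3.2, the map $F\to I$ merely has a section, and any section is surjective. ∎

The next proof uses Rijke's join construction [Rij17] to express a product over $F$ by finitely many pullbacks.

**Lemma 5.3** (Products over tame types). *Let $F$ be a tame $j$-type and $Y$ a family of $i$-small $t$-types over $F$. Then $\prod_{x:F}Y\,x$ is an $i$-small $t$-type.*

*Proof.* Only smallness needs proof. We induct on $j$, the case $j=0$ being closure under $\Pi$.

Let $F$ be a tame $(j+1)$-type. The goal is a proposition, so we may choose $c:I\to F$ as in Lemma 5.2. Put $E_x=\sum_{a:I}(c\,a=x)$. For any family $Y'$ of $i$-small $t$-types over $F$, we have
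$$(E_x\to Y'x)\simeq\prod_{a:I}\big((c\,a=x)\to Y'x\big),\qquad\prod_{x:F}(E_x\to Y'x)\simeq\prod_{a:I}Y'(c\,a). \tag{4}$$
Both types are $i$-small, the first by the induction hypothesis.

Let $E_x^{*r}$ be the $r$-fold join, with $E_x^{*0}$ empty, and put $Q_r\,x=(E_x^{*r}\to Y\,x)$. This is a $t$-type. The type $Q_0\,x$ is contractible, and $Q_{r+1}\,x$ is the pullback of
$$(E_x\to Y\,x)\longrightarrow(E_x\to Q_r\,x)\longleftarrow Q_r\,x.$$
Pullbacks of $i$-small types are $i$-small, and products commute with pullbacks. So (4) and induction on $r$ show that each $Q_r\,x$, and also $\prod_xQ_r\,x$, is $i$-small.

The join of an $a$-connected and a $b$-connected type is $(a+b+2)$-connected [Rij17]. Since $E_x$ is merely inhabited, $E_x^{*r}$ is $(r-2)$-connected. Hence $Q_{t+2}\,x\simeq Y\,x$, which proves the claim. ∎

### 5.2. Factoring through universes

The following lemma is the key step. It replaces a tame type by a small one without enlarging its image on loops of the top dimension.

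**Lemma 5.4** (Small factorisation). *Let $F$ be a tame $j$-type, $Y$ an $m$-small $j$-type and $g:F\to Y$. We can construct an $(m+j)$-small $j$-type $C$ and maps*
$$F\xrightarrow{\ e\ }C\xrightarrow{\ q\ }Y$$
*with $q\circ e\equiv g$. Moreover, for each $x:F$ we can construct a function $\rho:\Omega^j(C,e\,x)\to\Omega^j(F,x)$ such that*
$$\rho\circ\Omega^je=\mathrm{id}\qquad\text{and}\qquad\Omega^jg\circ\rho=\Omega^jq.$$

*Proof.* We use recursion on $j$, uniformly in $F$, $Y$ and $g$. For $j=0$, take $C=F$ and $q=g$, and let $e$ and $\rho$ be the identity.

Now let $F$ and $Y$ be $(j+1)$-types. For $x,x':F$, Lemma 5.2 lets us apply the construction to $\mathrm{ap}_g$. We get
$$(x=x')\xrightarrow{\ e_{x,x'}\ }C_{x,x'}\xrightarrow{\ q_{x,x'}\ }(g\,x=g\,x'),$$
where $C_{x,x'}$ is an $(m+j)$-small $j$-type. Define
$$C=\sum_{y:Y}\ \sum_{R:F\to V_{m+j}^{\le j}}\ \prod_{x':F}\big(R\,x'\to(y=g\,x')\big),$$
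$$e\,x=(g\,x,\ C_{x,-},\ q_{x,-}),\qquad q(y,R,\alpha)=y.$$
Applying Lemma 5.3 to the two products over $F$ shows that $C$ is an $(m+j+1)$-small $(j+1)$-type.

Fix $x:F$, and point $C_{x,x}$ by $r_0=e_{x,x}\,\mathrm{refl}$. Note that $q_{x,x}\,r_0\equiv\mathrm{refl}$. For $c=(y,R,\alpha):C$, define
$$\tau_c:(c=e\,x)\to R\,x$$
by path induction, with $\tau_{e\,x}\,\mathrm{refl}=r_0$. Two further path inductions give
$$\alpha_x(\tau_c\,\ell)=\mathrm{ap}_q\,\ell\quad\text{for }\ell:c=e\,x,$$
$$\tau_{e\,x'}(\mathrm{ap}_e\,p)=e_{x',x}\,p\quad\text{for }p:x'=x.$$
In both cases the proof at $\mathrm{refl}$ is reflexivity. Thus $\tau=\tau_{e\,x}$ is a pointed map $\Omega(C,e\,x)\to_\star C_{x,x}$, and we have equalities of pointed maps
$$q_{x,x}\circ\tau=\Omega q,\qquad\tau\circ\Omega e=e_{x,x}.$$
Let $\rho':\Omega^jC_{x,x}\to\Omega^{j+1}(F,x)$ be the function given by the recursion at the point $\mathrm{refl}:x=x$. Put $\rho=\rho'\circ\Omega^j\tau$. Then
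$$\rho\circ\Omega^{j+1}e=\rho'\circ\Omega^je_{x,x}=\mathrm{id},$$
$$\Omega^{j+1}g\circ\rho=\Omega^jq_{x,x}\circ\Omega^j\tau=\Omega^{j+1}q.\qquad∎$$

### 5.3. The main theorem

**Theorem 5.5.** *Let $1\le n\le k\le m$ be numerals, and let $G$ be the classical group $\pi_k(S^n)$. In $\mathsf T$ there are a homomorphism $\Psi:G\to\mathrm{Op}_{m+k}$ and a function $\Phi:\mathrm{Op}_k\to G$ for which $\mathsf T$ proves:*

1. *$\Phi\big((\Psi a)|_k\big)=a$ for all $a:G$;*
2. *$\theta|_m=\big(\Psi(\Phi(\theta|_k))\big)|_m$ for all $\theta:\mathrm{Op}_{m+k}$.*

*Thus $a\mapsto(\Psi a)|_m$ is an injective homomorphism $G\to\mathrm{Op}_m$, and its values are exactly the restrictions of operations on $\mathcal U_{m+k}$.*

*Proof.* The statement asks for two maps between closed types of $\mathsf T$, and for equations between such maps. By transfer, we may work in the ambient theory. We identify $\mathbf yG$ with $\Omega^k\widehat S$.

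For a pointed small $k$-type $X$ and $s:\Omega^nX$, let $\bar s:\widehat S\to_\star X$ be the map given by Proposition 4.5. Define
$$(\Psi a)_X\,s=\Omega^k\bar s\,a.$$
This is natural, as in Proposition 2.2. It is a homomorphism in $a$ because $\Omega^k\bar s$ is.

Next, apply Lemma 5.4 to the map from $\widehat S$ to the $0$-small type $\mathbf 1$. We get a $k$-small $k$-type $B$, a map $b:\widehat S\to B$ and a retraction $\rho_B$ of $\Omega^kb$. Point $B$ by $b\,\star$, and define
$$\Phi\,\theta=\rho_B\big(\theta_B(\Omega^nb\,\iota)\big).$$
The pointed map corresponding to $\Omega^nb\,\iota$ is $b$. Hence $\Phi((\Psi a)|_k)=\rho_B(\Omega^kb\,a)=a$, which is the first claim.

For the second, take $\theta:\mathrm{Op}_{m+k}$, a pointed $m$-small $k$-type $X$ and $s:\Omega^nX$. Consider
$$g=(\bar s,b):\widehat S\to_\star X\times B.$$
Its codomain is $m$-small, since $m\ge k$. Lemma 5.4 gives $g=q\circ e$ through an $(m+k)$-small $k$-type $C$, with a function $\rho$ at the basepoint. Point $C$ by $e\,\star$, so that $q$ inherits a pointing from $g$. We may evaluate $\theta$ on $C$, and we put
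$$a=\rho\big(\theta_C(\Omega^ne\,\iota)\big).$$
Naturality along $q$ and the equation $\Omega^kg\circ\rho=\Omega^kq$ give
$$\theta_{X\times B}(\Omega^ng\,\iota)=\Omega^kq\,\big(\theta_C(\Omega^ne\,\iota)\big)=\Omega^kg\,a.$$
By naturality along the two projections,
$$\theta_X\,s=\Omega^k\bar s\,a\qquad\text{and}\qquad\theta_B(\Omega^nb\,\iota)=\Omega^kb\,a.$$
Applying $\rho_B$ to the second equation shows that $a=\Phi(\theta|_k)$. In particular, $a$ does not depend on $X$ or $s$. The first equation now says that $\theta$ and $\Psi a$ agree at $X$ and $s$, as required. ∎

Taking $(n,k,m)=(3,4,4)$ gives the following.

**Corollary 5.6** (Brunerie's theorem without HITs). *In $\mathsf T$ there is an operation $\eta:\mathrm{Op}_8(3,4)$ with $\eta|_4\ne0$ and $\eta+\eta=0$, such that every $\theta:\mathrm{Op}_8(3,4)$ satisfies $\theta|_4=0$ or $\theta|_4=\eta|_4$.*

When HITs are added to $\mathsf T$, the restriction maps become isomorphisms by Proposition 2.2. Theorem 5.5 then reads $\pi_k(\mathbb S^n)\cong G$, and Corollary 5.6 reads $\pi_4(\mathbb S^3)\cong\mathbb Z/2\mathbb Z$.

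## 6. Truncated spheres and the number of universes

### 6.1. Adding propositional truncation

In this subsection, $\mathcal E$ is built from $\mathsf T^+$. By transfer, each $i$-small type $A$ has a map to an $i$-small proposition $[A]$ which is universal among maps to small propositions. It need not agree with the ambient truncation.

We use it to reflect tame types into small types. The construction adapts the description of truncations by the Yoneda embedding in [Rij17, CORS20].

**Lemma 6.1.** *For each tame $j$-type $F$, we can construct a $j$-small $j$-type $LF$ and a map $e:F\to LF$ such that:*

(a) *for all $m,t$ and every family $Y$ of $m$-small $t$-types over $LF$, restriction $\prod_{w:LF}Y\,w\to\prod_{x:F}Y(e\,x)$ is an equivalence;*

(b) *$\Omega^je$ is an equivalence at every point of $F$.*

*Proof.* For $j=0$, take $LF=F$. Now let $F$ be a tame $(j+1)$-type.

*Construction.* By Lemma 5.3, the type $F\to V_j^{\le j}$ is a $(j+1)$-small $(j+1)$-type. It contains the families $R_x$ given by $R_x\,z=L(x=z)$. For $R:F\to V_j^{\le j}$, put
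$$Q_R=\sum_{x:F}(R_x=R),\qquad\langle Q_R\rangle=\prod_{P:V_{j+1}^{\le-1}}\big((Q_R\to P)\to P\big).$$
A surjection $c:I\to F$ as in Lemma 5.2 gives a surjection onto $Q_R$ from the $(j+1)$-small type $Q'=\sum_{a:I}(R_{c\,a}=R)$. The types $Q_R$ and $Q'$ map to the same propositions, so $\langle Q_R\rangle\simeq[Q']$. Thus $\langle Q_R\rangle$ is $(j+1)$-small, and every map from $Q_R$ to a small proposition factors through it. These conclusions are propositions, so the mere existence of $c$ suffices. Define
$$LF=\sum_{R:F\to V_j^{\le j}}\langle Q_R\rangle,$$
and let $e\,x$ be $R_x$ with its evident witness. This is a $(j+1)$-small $(j+1)$-type.

*Identity types.* By the induction hypothesis (a) and path induction, the map
$$\mathrm{ev}:\Big(\prod_{z:F}\big(L(x=z)\to L(x'=z)\big)\Big)\to L(x'=x),\qquad\varphi\mapsto\varphi_x(e\,\mathrm{refl}),$$
is an equivalence. We claim that $\mathrm{ev}^{-1}r$ is a family of equivalences for every $r$. This is a small proposition by Lemma 5.3, so by (a) we may assume that $r=e\,p$. By path induction we may assume that $p=\mathrm{refl}$, and then $\mathrm{ev}^{-1}r$ is the identity.

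By univalence, $\mathrm{ev}$ therefore gives an equivalence $(e\,x=e\,x')\simeq L(x'=x)$. By path induction, it sends $\mathrm{ap}_e\,p$ to $e(p^{-1})$. Hence
$$\mathrm{ap}_e:(x=x')\to(e\,x=e\,x')$$
satisfies (a) and (b) at level $j$. This proves (b) for $F$.

*Extension.* Let $Y$ be as in (a), and let $f:\prod_xY(e\,x)$. The fibre of restriction over $f$ is equivalent to $\prod_{w:LF}D\,w$, where
$$D\,w=\sum_{y:Y\,w}\ \prod_{x:F}\ \prod_{p:e\,x=w}\big(p_*(f\,x)=y\big).$$
By Lemma 5.3, $D\,w$ is small, so its contractibility is a small proposition. By the elimination property of $\langle Q_R\rangle$, it suffices to prove contractibility for $w=e\,x_0$.

Property (a) for $\mathrm{ap}_e$ lets us replace the product over $p:e\,x=e\,x_0$ by one over $x=x_0$. Path induction then gives $D(e\,x_0)\simeq\sum_y(f\,x_0=y)$, which is contractible. ∎

**Theorem 6.2.** *Let $1\le n\le k$ be numerals. In $\mathsf T^+$ there is a pointed $k$-type $S:\mathcal U_k$ with $\iota:\Omega^nS$ such that $\Omega^kS\cong G$, and such that (1) is an equivalence for all pointed $k$-types $X$ in any universe. Consequently, $\mathsf T^+$ proves $\mathrm{Op}_m\cong G$ for each $m\ge k$.*

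*Proof.* The closed ambient type $L\widehat S$ is $k$-small, so it is $\mathbf yS$ for a closed $S:\mathcal U_k$. Give it the basepoint and loop coming from $\widehat S$. For every pointed small $k$-type $X$, Lemma 6.1 and Proposition 4.5 give
$$(L\widehat S\to_\star X)\simeq(\widehat S\to_\star X)\simeq\Omega^nX,\qquad\Omega^kL\widehat S\cong\Omega^k\widehat S\cong\mathbf yG.$$
Now apply transfer and Proposition 2.2. ∎

### 6.2. The universe $\mathcal U_k$ is needed

The matching lower bound comes from the model described in [KS15, Section 6] and [BBGS21, Section 2.3].

**Theorem 6.3.** *Suppose that $G\ne0$. For each of the theories $\mathsf T$ and $\mathsf T^+$, the type $\sum_{\theta:\mathrm{Op}_m}(\theta\ne0)$ has a closed term if and only if $m\ge k$.*

*Proof.* If $m\ge k$, apply Theorem 5.5 to a non-zero element of $G$.

For the converse, take the simplicial model [KL21], and replace its $i$th universe by the union of the components consisting of $i$-types. This remains univalent. It is closed under the type formers of $\mathsf T^+$, since they preserve $i$-types for $i\ge0$. It is an $(i+1)$-type, so it belongs to the next restricted universe. We thus have a model of $\mathsf T^+$.

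If $m<k$, then in this model $\Omega^kX$ is contractible for every pointed $X:\mathcal U_m$. Hence every operation is zero. ∎

## 7. Conclusion

We have shown that each homotopy group of spheres, read as a group of natural operations, can be obtained without HITs. Univalence alone suffices if operations on $\mathcal U_{m+k}$ are compared on $\mathcal U_m$, for $m\ge k$. Propositional truncation removes this change of universe. Each dimension costs one universe, so the non-zero element of $\pi_4(\mathbb S^3)$ is first detected in $\mathcal U_4$. In particular, no single universe works for all $k$, which is why the results are stated for numerals.

We used only three properties of $S^n$: it is simple, its homotopy groups are finitely generated, and pointed maps out of it can be described in $\mathsf T$. The same proofs therefore apply to finite wedges of spheres of dimension at least two. These classify operations in several variables, such as Whitehead products.

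We do not know whether $\mathsf T$ itself proves $\mathrm{Op}_m\cong G$ for $m\ge k$. It would also be interesting to write out the type $B$ of Theorem 5.5 for $(n,k)=(3,4)$, and to test whether the resulting function $\Phi$ normalises in practice. This would give a counterpart without HITs of the computational challenge in [LM23, Section 6.4].
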